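\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Short Proof of the Non--Ergodicity of the Bosonic\\
Embedded Gaussian Ensembles in the Dense Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $m$ Bosons in $l\ge2$ single--particle states with a
Gaussian random interaction of rank $k\ge1$, and let $m\to\infty$ at
fixed $k$ and $l$. Asaga, Benet, Rupp and Weidenm\"uller showed that
the centroid and the width of the spectrum continue to fluctuate in
this limit. We give an elementary proof, for orthogonal and for unitary
symmetry, which reproduces all three of their limiting formulas. The
limit is taken before the ensemble average. Each spectral moment then
becomes the integral of a power of one Gaussian random function on a
sphere. The same argument shows that the limiting average level density
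is Gaussian in the unitary case, and is not Gaussian in the orthogonal
case.
\end{abstract}

\section{Introduction}

In the canonical ensembles of random--matrix theory, a single large
matrix has nearly the same level density as the ensemble as a whole.
This ergodic property cannot be taken for granted in the embedded
ensembles of Mon and French~\cite{mon75}, where a random $k$--body
interaction acts on $m$ particles in $l$ single--particle states (see
Ref.~\cite{ben03} for a review). For Bosons, the matrix dimension can
be made large by letting $m\to\infty$ at fixed $k$ and $l$. This is
called the dense limit. Work of Kota and Potbhare~\cite{kot80} pointed
to a Gaussian level density for dense Boson systems.

Asaga, Benet, Rupp and Weidenm\"uller~\cite{asa01} found that
ergodicity fails in the dense limit. Their results are: (i)~the
fluctuations of the centroid, in units of the average width, tend to an
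explicit positive constant; (ii)~so do the relative fluctuations of the
second spectral moment; (iii)~for unitary symmetry, the kurtosis of the
average spectrum tends to the Gaussian value $3$. The
derivation~\cite{asa02} follows the Fermionic one~\cite{ben01} and
begins with the ensemble average at finite $m$. It requires a complete
eigenvector expansion of the $N^2\times N^2$ matrix of second moments,
where $N$ is the dimension of Hilbert space, a duality between the
ranks $k$ and $m-k$, a sum rule for the parities of the eigenvectors,
and a binomial identity. Later calculations of the moments use the
Racah algebra of the unitary group~\cite{kot05,vya12} or, in a
different limit, the decomposition of operators into irreducible
tensors~\cite{tal26}.

In this Letter we prove (i)--(iii) by reversing the order of the two
operations. We first let $m\to\infty$ for a fixed interaction. The
Boson operators can then be replaced by complex numbers, and the
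ensemble average involves only two Gaussian variables at a time. None
of the tools just listed is needed. Sections~\ref{cla} and~\ref{low}
prove (i)--(iii), with two constants of the orthogonal case left as
integrals. Section~\ref{sum} brings the limits into the form printed in
Ref.~\cite{asa01}, Eqs.~(\ref{S})--(\ref{Q}) below. Section~\ref{sha}
is not part of the proof. It settles the orthogonal case of (iii),
which was left open in Refs.~\cite{asa01,asa02}.

The classical limit of a trace is a well--known device, see
Lieb~\cite{lie73} and Simon~\cite{sim80}. Our Eq.~(\ref{lim}) is a
polynomial case of the Szeg\H{o} theorem for Toeplitz
operators~\cite{bou81}, and we prove it directly. For $l=2$, the
classical Hamiltonian of the present ensembles was used in
Refs.~\cite{bjl03,bls03,her10} to study integrability and level
spacings, and Ref.~\cite{her10} ascribes the non--ergodicity to
integrability. Our contribution is to obtain (i)--(iii), for all $k$
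and $l$, from the covariance of the classical Hamiltonian.

\section{Definitions}

Throughout, $k\ge1$ and $l\ge2$ are fixed and $m\ge k$. The Boson
operators obey $[b_i,b_j^\dagger]=\delta_{ij}$, $i,j=1,\ldots,l$. For a
sequence $\alpha=(\alpha_1,\ldots,\alpha_l)$ of non--negative integers
we write $|\alpha|=\sum_j\alpha_j$, $\alpha!=\prod_j\alpha_j!$ and
$b^\alpha=\prod_jb_j^{\alpha_j}$. There are
$N_r=\binom{l+r-1}{r}$ sequences with $|\alpha|=r$, and we put
$N_{-1}=0$. The $m$--particle space has dimension $N=N_m$. On it acts
the interaction
\begin{equation}\label{V}
V_k=\sum_{|\alpha|=|\gamma|=k}v_{\alpha\gamma}\,
\frac{(b^\dagger)^\alpha\,b^\gamma}{\sqrt{\alpha!\,\gamma!}}\ .
\end{equation}
The matrix $v$ is real symmetric in the orthogonal ensemble
($\beta=1$) and complex Hermitean in the unitary ensemble ($\beta=2$).
Its elements are jointly Gaussian with mean zero and
\begin{equation}\label{vv}
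\overline{v_{\alpha\gamma}v_{\alpha'\gamma'}}
=\delta_{\alpha\gamma'}\delta_{\gamma\alpha'}
+\delta_{\beta1}\,\delta_{\alpha\alpha'}\delta_{\gamma\gamma'}\ .
\end{equation}
A bar stands for the ensemble average and a star for complex
conjugation. We note that $v$ does not depend on $m$.

Let $H=k!\,m^{-k}V_k$ and $M_p=N^{-1}\tr H^p$. The three ratios studied
in Ref.~\cite{asa01} do not depend on the scale of energy. They are
\begin{equation}\label{SRQ}
S=\frac{\overline{M_1^2}}{\overline{M_2}}\ ,\qquad
R=\frac{\overline{M_2^2}-(\overline{M_2})^2}{(\overline{M_2})^2}\ ,
\qquad
Q=\frac{\overline{M_4}}{(\overline{M_2})^2}-2\ .
\end{equation}
Ergodicity of the spectral moments requires $S\to0$ and $R\to0$. The
kurtosis of the average spectrum is $Q+2$.

We denote by $\int dz$ the uniform average over the unit sphere
$z^\dagger z=1$ in $\mathbb C^l$. For $|\alpha|=|\gamma|=r$,
\begin{equation}\label{sph}
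\int z^{*\alpha}z^\gamma\,dz=c_r\,\alpha!\,\delta_{\alpha\gamma}\ ,
\qquad c_r=\frac{(l-1)!}{(l+r-1)!}\ .
\end{equation}
Indeed, the integral of the same monomial over $\mathbb C^l$ with
weight $\pi^{-l}e^{-z^\dagger z}$ is $\alpha!\,\delta_{\alpha\gamma}$,
and in polar coordinates the radial integration contributes the factor
$1/c_r$. Rotating the unit vector $z$ into $(1,0,\ldots,0)$, we have in
particular
\begin{equation}\label{ove}
\int|z^\dagger w|^{2r}\,dw=r!\,c_r=1/N_r\ .
\end{equation}

\section{The Classical Energy and its Second Moment}
\label{cla}

We begin with the trace of a normal--ordered monomial. Let
$|\alpha|=|\gamma|=r\le m$. In the state with occupation numbers
$(n_1,\ldots,n_l)$, the operator $(b^\dagger)^\alpha b^\gamma$ has the
diagonal element
$\delta_{\alpha\gamma}\,\alpha!\prod_j\binom{n_j}{\alpha_j}$. The sum of
the product of binomials over all $m$--particle states is the
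coefficient of $x^m$ in
$\prod_jx^{\alpha_j}(1-x)^{-\alpha_j-1}=x^r(1-x)^{-r-l}$, which is
$\binom{m+l-1}{r+l-1}$. Dividing by $N$ and comparing with
Eq.~(\ref{sph}), we find
\begin{equation}\label{tra}
\frac1N\tr\,(b^\dagger)^\alpha b^\gamma
=m(m-1)\cdots(m-r+1)\int z^{*\alpha}z^\gamma\,dz\ .
\end{equation}

We define the classical energy by substituting $z^*$ for $b^\dagger$
and $z$ for $b$ in $k!\,V_k$,
\begin{equation}\label{h}
h(z)=k!\sum_{|\alpha|=|\gamma|=k}v_{\alpha\gamma}\,
\frac{z^{*\alpha}z^\gamma}{\sqrt{\alpha!\,\gamma!}}\ .
\end{equation}
Now we bring $(k!\,V_k)^p$ into normal order. The terms which involve
no commutator have $r=kp$, and the same substitution turns their sum
into $h(z)^p$. Each commutator removes one $b^\dagger$ and one $b$, so
all other terms have $r<kp$. They are finite in number, and their
coefficients are homogeneous polynomials of degree $p$ in $v$ which do
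not depend on $m$. We apply Eq.~(\ref{tra}) and divide by $m^{kp}$. For
$m\ge kp$ this gives
\begin{equation}\label{lim}
\Bigl|\,M_p-\int h(z)^p\,dz\,\Bigr|\le\frac{A\,\|v\|^p}{m}\ ,
\end{equation}
where $\|v\|=\max|v_{\alpha\gamma}|$ and $A$ depends only on $k$, $l$
and $p$. The integral is itself bounded by a constant times $\|v\|^p$,
and all moments of $\|v\|$ are finite. In the ensemble average of any
product of the $M_p$, we may therefore replace $M_p$ by $\int h^p\,dz$
with an error $O(1/m)$.

The function $h$ is real and linear in $v$. Its values are thus jointly
Gaussian with mean zero. Eq.~(\ref{vv}) and the multinomial theorem,
$\sum_{|\alpha|=k}(k!/\alpha!)\,z^{*\alpha}w^\alpha=(z^\dagger w)^k$,
yield the second moment
\begin{equation}\label{cov}
C(z,w)=\overline{h(z)h(w)}=G(z,w)+\delta_{\beta1}\,G(z,w^*)\ ,\qquad
G(z,w)=|z^\dagger w|^{2k}\ .
\end{equation}

\section{Low Moments of $V_k$}
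\label{low}

Two jointly Gaussian variables $x,y$ with mean zero obey
$\overline{x^2y^2}=\overline{x^2}\;\overline{y^2}+2(\overline{xy})^2$.
We take $x=h(z)$ and $y=h(w)$, and use Eqs.~(\ref{ove}), (\ref{lim})
and (\ref{cov}), together with $G(z,z)=1$ and the invariance of $dw$
under $w\to w^*$. For $m\to\infty$ we obtain
\begin{align}
\overline{M_1^2}&\to\iint C(z,w)\,dz\,dw
 =(1+\delta_{\beta1})/N_k\ ,\label{m1}\\
\overline{M_2}&\to\int C(z,z)\,dz=1+\delta_{\beta1}a_k\ ,\label{m2}\\
\overline{M_2^2}-(\overline{M_2})^2&\to2\iint C(z,w)^2\,dz\,dw
 =2(1+\delta_{\beta1})/N_{2k}+4\delta_{\beta1}J\ ,\label{m22}\\
\overline{M_4}&\to3\int C(z,z)^2\,dz
 =3+3\delta_{\beta1}(2a_k+a_{2k})\ .\label{m4}
\end{align}
The constants
\begin{equation}\label{aJ}
a_r=\int|z^Tz|^{2r}\,dz\ ,\qquad J=\iint G(z,w)\,G(z,w^*)\,dz\,dw
\end{equation}
occur only for $\beta=1$. For the unitary ensemble we read off
\begin{equation}\label{uni}
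\lim_{m\to\infty}S=\frac1{N_k}\ ,\qquad
\lim_{m\to\infty}R=\frac2{N_{2k}}\ ,\qquad
\lim_{m\to\infty}Q=1\qquad(\beta=2)\ ,
\end{equation}
and for the orthogonal ensemble
\begin{equation}\label{ort}
\lim_{m\to\infty}S=\frac{2}{N_k(1+a_k)}\ ,\qquad
\lim_{m\to\infty}R=\frac{4\,(N_{2k}^{-1}+J)}{(1+a_k)^2}
\qquad(\beta=1)\ .
\end{equation}
Since $0\le a_k\le1$ and $J\ge0$, the limits of $S$ and $R$ are
positive in both cases. This proves that neither ensemble is ergodic in
the dense limit.

\section{The Binomial Sums}
\label{sum}

In Ref.~\cite{asa01} the limits are written as sums over
$s=0,\ldots,k$ which involve $D^{(s)}=N_s^2-N_{s-1}^2$,
$d^{(s)}=N_s-N_{s-1}=\binom{l+s-2}{s}$, and
\begin{equation}\label{lam}
\lambda_s=\binom{2k}{k}^{-1}\binom{2k}{k+s}\binom{l+k+s-1}{k+s}^{-1}
=\frac{k!^2\,c_{k+s}}{(k-s)!}\ .
\end{equation}
We show that these sums are our integrals. Both are traces of products
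of the linear operators
\[
(Tf)(z)=\int G(z,w)f(w)\,dw\ ,\qquad(\sigma f)(z)=f(z^*)\ .
\]
(The $\lambda_s$ are the Funk--Hecke eigenvalues of $T$, known from the
theory of complex spherical harmonics, cf.\ Ref.~\cite{fol75}. We do not
use that theory. The counting by differences below is that of
Refs.~\cite{asa02,ben01}.)

Let $P_s$ be the space of functions on the sphere spanned by the
$N_s^2$ monomials $z^{*\alpha}z^\gamma$ with $|\alpha|=|\gamma|=s$, and
let $P_{-1}=0$. These monomials form a basis, because a homogeneous
polynomial which vanishes on the sphere vanishes everywhere.
Multiplication by $z^\dagger z=1$ shows that $P_{s-1}\subset P_s$. The
operator $\sigma$ interchanges $\alpha$ and $\gamma$, so its trace on
$P_s$ is $N_s$. Hence the quotient $P_s/P_{s-1}$ has dimension
$D^{(s)}$, and $\sigma$ has trace $d^{(s)}$ on it.

Next we apply $T$ to a monomial $f(w)=w^{*\alpha}w^\gamma$ with
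$|\alpha|=|\gamma|=s\le k$. For a homogeneous polynomial $F$ of degree
$r$ in $w_1,\ldots,w_l$, Eq.~(\ref{sph}) states that
\begin{equation}\label{der}
\int w^{*\nu}F(w)\,dw=c_r\,\partial_w^\nu F\qquad(|\nu|=r)\ .
\end{equation}
We write $G(z,w)=(z^Tw^*)^k(z^\dagger w)^k$ and take
$F=w^\gamma(z^\dagger w)^k$. Then
\begin{equation}\label{Tf}
(Tf)(z)=c_{k+s}\,(z^T\partial_w)^k\,\partial_w^\alpha F
=k!\,c_{k+s}\,\partial_w^\alpha
\bigl[w^\gamma(z^\dagger w)^k\bigr]\Big|_{w=z}\ .
\end{equation}
The second step holds because $E=\partial_w^\alpha F$ is homogeneous of
degree $k$ in $w$, so that
$(z^T\partial_w)^kE=(d/dt)^kE(tz)=k!\,E(z)$. We expand the last member
of Eq.~(\ref{Tf}) by the product rule and put $z^\dagger z=1$. If all
$s$ derivatives act on $(z^\dagger w)^k$, the result is
$\lambda_sf(z)$. If $j\ge1$ of them act on $w^\gamma$, the result lies
in $P_{s-j}$. Thus $T$ maps $P_s$ into itself and acts on
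$P_s/P_{s-1}$ as multiplication by $\lambda_s$.

Both operators are therefore block triangular with respect to
$P_0\subset\cdots\subset P_k$. The traces of $T^q$ and $T^q\sigma$ on
$P_k$ are $\sum_s\lambda_s^qD^{(s)}$ and $\sum_s\lambda_s^qd^{(s)}$. On
the other hand, $T$ and $T\sigma$ have the kernels $G(z,w)$ and
$G(z,w^*)$, which are symmetric in $z$ and $w$. These kernels, and
those of $T^2$ and $T^2\sigma$, have the form $\sum_ie_i(z)g_i(w)$,
where the $e_i$ are a basis of $P_k$. For such a kernel the trace on
$P_k$ is $\sum_i\int g_ie_i\,dz$, the integral over the diagonal.
Equating the two expressions for $q=1,2$, we get
\begin{equation}\label{ide}
\sum_{s=0}^k\lambda_sD^{(s)}=1\ ,\quad
\sum_{s=0}^k\lambda_sd^{(s)}=a_k\ ,\quad
\sum_{s=0}^k\lambda_s^2D^{(s)}=\frac1{N_{2k}}\ ,\quad
\sum_{s=0}^k\lambda_s^2d^{(s)}=J\ .
\end{equation}
With these identities, Eqs.~(\ref{uni}) and (\ref{ort}) become
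\begin{align}
\lim_{m\to\infty}S&=\frac{(1+\delta_{\beta1})\binom{l+k-1}{k}^{-1}}
{1+\delta_{\beta1}\sum_{s=0}^k\lambda_sd^{(s)}}\ ,\label{S}\\
\lim_{m\to\infty}R&=\frac{2\sum_{s=0}^k\lambda_s^2
\bigl[D^{(s)}+\delta_{\beta1}(D^{(s)}+2d^{(s)})\bigr]}
{\bigl[1+\delta_{\beta1}\sum_{s=0}^k\lambda_sd^{(s)}\bigr]^2}\ ,
\label{R}\\
\lim_{m\to\infty}Q&=\sum_{s=0}^k\lambda_sD^{(s)}=1\qquad(\beta=2)\ .
\label{Q}
\end{align}
These are Eqs.~(5)--(7) of Ref.~\cite{asa01}, with common factors
$\binom{2k}{k}$ cancelled between numerators and denominators. The
proof is complete.

\section{Shape of the Spectrum}
\label{sha}

Eq.~(\ref{lim}) holds for every $p$ and so determines the whole level
density. For fixed $v$, the distribution of $h(z)$, with $z$ uniform on
the sphere, has bounded support. Convergence of the moments therefore
implies that the normalized eigenvalue distribution of $H$ converges
weakly to it. For a bounded continuous function $\varphi$, dominated
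convergence now gives
\begin{equation}\label{den}
\lim_{m\to\infty}\overline{N^{-1}\tr\varphi(H)}
=\int\overline{\varphi(h(z))}\,dz\ .
\end{equation}
At each point, $h(z)$ is Gaussian with variance
$C(z,z)=1+\delta_{\beta1}|z^Tz|^{2k}$. For $\beta=2$ the average level
density of $H$ thus converges weakly to the standard Gaussian.

For $\beta=1$ the variance depends on $z$. It equals $2$ at
$z=(1,0,\ldots,0)$ and $1$ at $z=(1,i,0,\ldots,0)/\sqrt2$. The limiting
density is a mixture of Gaussians of different widths, with second and
fourth moments given by Eqs.~(\ref{m2}) and (\ref{m4}). It follows that
\begin{equation}\label{Q1}
\lim_{m\to\infty}Q=1+3\,\frac{a_{2k}-a_k^2}{(1+a_k)^2}>1
\qquad(\beta=1)\ ,
\end{equation}
since $a_{2k}-a_k^2$ is the variance of the non--constant continuous
function $|z^Tz|^{2k}$ on the sphere. The Gaussian shape which was
expected in Refs.~\cite{asa01,asa02} for the orthogonal ensemble is
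therefore not exact for any fixed $k\ge1$ and $l\ge2$.

To evaluate Eq.~(\ref{Q1}), let $\Delta=\sum_j\partial_{w_j}^2$.
Eq.~(\ref{der}) and
$\Delta(w^Tw)^j=2j(l+2j-2)(w^Tw)^{j-1}$ give
\begin{equation}
a_r=c_{2r}\,\Delta^r(w^Tw)^r=\prod_{j=1}^r\frac{2j}{l+2j-1}\ .
\end{equation}
For $k=l=2$ we have $a_2=8/15$ and $a_4=128/315$, and the kurtosis is
$3+576/3703\approx3.16$. So small an excess is consistent with the
nearly Gaussian average found numerically in Ref.~\cite{asa01}.

\section{Conclusions}

For $m\to\infty$ at fixed $k$ and $l$, the spectral moments of each
member of the Bosonic embedded ensembles tend to those of its classical
energy $h$. This function contains the same finite set of Gaussian
variables for every $m$, and its moments remain random. The limits of
$S$, $R$ and $Q$ follow from its covariance, Eq.~(\ref{cov}), for both
symmetry classes. No property of the classical motion enters. In
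particular, the non--ergodicity of the moments does not require
integrability. We have not rederived the exact expressions at finite
$m$ of Ref.~\cite{asa02}, which the dense limit does not need. Nor does
our argument address the level spacings and the eigenfunctions, which
were studied numerically in Ref.~\cite{asa01}.

\end{document}
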